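\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Critical Orders for Approximate Controllability\\
of Fractional Dynamic Inclusions with Delayed Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Caputo systems of order $0<\alpha\leq 1$, governed by a compact,
analytic and exponentially stable semigroup, whose control is evaluated at a
possibly non-monotone argument $\delta(t)\in[0,t]$. We ask when the resolvent
condition for the undelayed system implies approximate controllability of the
delayed one. It does for every nonconstant piecewise affine delay if
$\alpha\leq 1/2$, and for every nonconstant real analytic delay with
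ramification index $m$ if $\alpha\leq 1/(2m+1)$. Both bounds are optimal. In
particular, the critical order of $\sin t$ on $[0,\pi]$ is $1/2$, and at every
order the implication fails for some real analytic delay. We also compute the
critical orders of a family of rational delays. In the counterexamples the
reachable set has infinite codimension, so finitely many controls in the initial
condition cannot help. The positive results extend to neutral nonlocal
inclusions with bounded perturbations, under compactness and contraction
hypotheses.
\end{abstract}


\section{Introduction}

This paper deals with the fractional control inclusion
\begin{equation}
\label{eq:inc}
D^{\alpha}_{t}[u(t)-g(t,u(\sigma(t)))]\in Au(t)
+\int_{0}^{t}f(t,s,B_{1}\mu_{1}(\delta(s)))\,ds,\qquad t\in J=[0,a],
\end{equation}
\begin{equation}
\label{eq:nonloc}
u(0)+h(u)=u_{0}+B_{2}\mu_{2},
\end{equation}
of the type introduced by Debbouche and Torres \cite{DT}. Here $D_t^\alpha$ is
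the Caputo derivative of order $0<\alpha\leq1$, and $A$ generates a compact,
analytic and exponentially stable semigroup on a Hilbert space $H$. The controls
$\mu_1:J\to U$ and $\mu_2\in U$ act through bounded operators $B_1,B_2:U\to H$.
The functions $\sigma$ and $\delta$ are \emph{delays}, by which we mean
continuous functions on $J$ whose value at $t$ lies in $[0,t]$.

Fractional evolution equations describe diffusion in media with memory. A natural
goal for them is approximate controllability, that is, density of the terminal
states. The usual test, which goes back to Bashirov and Mahmudov \cite{BM}, is a
resolvent condition on a Gramian. The controllability theorem of \cite{DT}
assumes two such conditions. The first says that $D^\alpha_tu=Au+B_1\mu_1(t)$ is
approximately controllable. The second says that $\mu_2$ alone reaches a dense
set, which excludes every $B_2$ of finite rank when $\dim H=\infty$. In addition,
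hypothesis (H$_2$)(ii) of \cite{DT} keeps the integral in \eqref{eq:inc} within a
fixed distance of the undelayed input $B_1\mu_1(t)$. This excludes the simplest
choice, $f(t,s,w)=\{w\}$.

We ask how far that theorem can be carried if the delay really acts, so that
$f(t,s,w)$ is $w$ up to a bounded term, and only the first resolvent condition is
kept. The difficulty is that $\delta$ need not be monotone. The example in
\cite{DT} has $\delta(t)=\sin t$, and on $[0,\pi]$ this delay plays the control
once forwards and once backwards.

For systems without control delay, we mention the results of Fujishiro and
Yamamoto \cite{FY} on interior controls, Mahmudov's treatment of noncompact
nonlocal terms \cite{Mah}, and the obstructions to null controllability found by
Chorfi, Et-tahri and Maniar \cite{CEM}. For delayed controls in finite
dimensions there are Gramian criteria, both for integer order \cite{Art,Kla} and
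for fractional order \cite{BKT,NB}. These Gramians contain the delay, and
variable point delays are usually taken with strictly increasing argument.
Delayed controls in infinite dimensions appear in \cite{DT13} and, with a
constant lag, in \cite{KKT}. We know of no earlier work giving a threshold in
$\alpha$ for our question.

Call $\delta$ \emph{harmless at order $\alpha$} if, for all $A$ and $B_1$, the
first resolvent condition implies approximate controllability of the delayed
linear system by $\mu_1$ alone. We prove the following
(Theorem~\ref{thm:critical}).
\begin{itemize}
\item Every nonconstant piecewise affine delay is harmless for $\alpha\leq1/2$.
The delay $\min\{t,a-t\}$ is harmless at no larger order. The same threshold
holds for $\sin t$ on $[0,\pi]$.
\item Every nonconstant real analytic delay is harmless for
$\alpha\leq1/(2m+1)$. The integer $m$ is determined by the multiplicities of the
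roots of $\delta(t)=\delta(a)$, and equals $1$ if they are simple. For each $m$,
some such delay is harmless at no larger order.
\item For $0\leq\kappa<1$, the delay $(1-\kappa)t(a-t)/(a-\kappa(a-t))$ is
harmless if and only if
$$
\alpha\leq\frac{\pi}{\pi+2\arccos\sqrt{\kappa}}.
$$
For $\kappa<0$ it is harmless if and only if $\alpha\leq 1/3$.
\end{itemize}
The counterexamples have a normal generator and a scalar control, and no $B_2$ of
finite rank repairs them. In all of them the delay returns to $0$ at the terminal
time. The positive results need no assumption on the distribution of the
eigenvalues, and they pass to \eqref{eq:inc}--\eqref{eq:nonloc} under hypotheses
(H$_1$)--(H$_3$) below.

By duality, controllability fails when a nonzero output of the adjoint system is
orthogonal to all functions of $\delta$. This resembles the polynomial moment
problem solved by Pakovich and Muzychuk \cite{PM}. Our outputs are holomorphic in
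a sector that widens as $\alpha$ decreases, and in a wide sector Liouville's
theorem makes them vanish. The main work is the converse. For it we use the
representation of the Cauchy kernel by Mittag-Leffler functions, familiar from
Dzhrbashyan's theory \cite{Dzh}, and then replace integrals by series. This
follows the spirit of Leont'ev's nontrivial expansions of zero \cite{Leo} and of
the discretization method of Coifman and Rochberg \cite{CR}.

Section~\ref{sec:2} fixes the notation and collects the tools.
Section~\ref{sec:3} contains the theorems and their proofs. Two concrete systems
are treated in Section~\ref{sec:4}, and Section~\ref{sec:5} lists what remains
open.


\section{Preliminaries}
\label{sec:2}

The spaces $H$ and $U$ are separable and complex; real spaces are complexified.
The operator $A$ always generates a compact analytic semigroup with
$\Vert Q(t)\Vert\leq Me^{-\omega t}$ for some $\omega>0$. We write
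$\Sigma_\theta=\{s\neq0:|\arg s|<\theta\}$. If $\theta>\pi$, this sector lies on
the Riemann surface of the logarithm.

\begin{definition}
The operator $A$ \emph{has angle} $\psi\in(\pi/2,\pi]$ if, for every
$\psi'<\psi$, its resolvent exists on $\Sigma_{\psi'}$ and satisfies
$\Vert(\zeta-A)^{-1}\Vert\leq C/(1+|\zeta|)$ there. We then put
\begin{equation}
\label{eq:theta}
\theta=\frac{\psi}{\alpha}-\frac{\pi}{2}.
\end{equation}
\end{definition}

Every $A$ under consideration has some angle $\psi>\pi/2$ \cite{Paz}. A
self-adjoint one has angle $\pi$.

Let $S_\alpha$ and $T_\alpha$ be the usual solution operators \cite{DT,ZJ}, and set
$$
K_0(s)=s^{\alpha-1}T_\alpha(s),\qquad K_1(s)=\int_0^sK_0(\tau)\,d\tau .
$$
The Laplace transform of $K_j$ is $p^{-j}(p^\alpha-A)^{-1}$. We recall that
$\Vert S_\alpha(t)\Vert\leq M$ and that
$\Vert(-A)^qK_0(s)\Vert\leq Cs^{\alpha(1-q)-1}$ for $0\leq q<1$. The first
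resolvent condition of \cite{DT} is
\begin{equation}
\label{eq:R}
\tag{R}
\varepsilon(\varepsilon I+\Gamma^a_{0,1})^{-1}\to0\ \text{ strongly as }\varepsilon\to0^+,
\qquad
\Gamma^a_{0,1}=\int_0^as^{\alpha-1}T_\alpha(s)B_1B_1^*T_\alpha^*(s)\,ds .
\end{equation}

Fix $j\in\{0,1\}$. Let $I^0$ be the identity and $I^1$ integration from $0$ to
$t$. We consider the linear system
\begin{equation}
\label{eq:lin}
D_t^\alpha u=Au+I^j[B_1\mu_1\circ\delta],\qquad u(0)=u_0+B_2\mu_2 .
\end{equation}
For $j=1$ it is the linear part of \eqref{eq:inc}--\eqref{eq:nonloc}, and for
$j=0$ the delayed control acts directly. All our linear results hold in both
cases. With $P(s)=\delta(a-s)$, the terminal state is
$$
u(a)=S_\alpha(a)(u_0+B_2\mu_2)+L\mu_1,\qquad
L\mu_1=\int_0^aK_j(s)B_1\mu_1(P(s))\,ds .
$$
We admit every Borel function $\mu_1$ for which this integral converges
absolutely. The system is \emph{approximately controllable} if the terminal
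states are dense in $H$.

\begin{definition}
A delay is \emph{harmless at order $\alpha$} if \eqref{eq:lin} with $\mu_2=0$ is
approximately controllable for all $H,U,A,B_1$ satisfying \eqref{eq:R}. It has
\emph{critical order} $\alpha^*$ if it is harmless exactly at the orders
$0<\alpha\leq\alpha^*$.
\end{definition}

\begin{remark}
\label{rem:level}
If one delay is a continuous strictly increasing function of another, the two
give the same terminal states.
\end{remark}

For $b,\phi\in H$ we define
\begin{equation}
\label{eq:y}
y(s)=\langle K_j(s)b,\phi\rangle,\qquad Y(s)=\int_0^sy(\tau)\,d\tau,\qquad
r(\zeta)=\langle(\zeta-A)^{-1}b,\phi\rangle ,
\end{equation}
and we denote by $r_k$ the Taylor coefficients of $r$ at $0$.

\begin{lemma}
\label{lem:dual}
Condition \eqref{eq:R} holds if and only if $\phi=0$ is the only vector such that
$y=0$ on $(0,a)$ for all $b\in B_1U$. If $\phi$ is orthogonal to $L\mu_1$ for all
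continuous $\mu_1$, then for all $b\in B_1U$ and all bounded Borel functions $\chi$,
\begin{equation}
\label{eq:orth}
\int_0^ay(s)\chi(P(s))\,ds=0 .
\end{equation}
\end{lemma}

\begin{proof}
By the spectral theorem, \eqref{eq:R} means that $\Gamma^a_{0,1}$ is injective.
Its kernel consists of the vectors $\phi$ with $B_1^*T_\alpha^*(s)\phi=0$ on
$(0,a)$, which gives the first assertion. The controls $\mu_1=\chi\cdot v$,
$v\in U$, give \eqref{eq:orth} for continuous $\chi$. Hence the image of the
measure $y\,ds$ under $P$ is zero.
\end{proof}

\begin{lemma}[Cf. \cite{Baz}]
\label{lem:sector}
If $A$ has angle $\psi$, then $y$ and $Y$ extend holomorphically to
$\Sigma_\theta$. On every smaller sector and for every $n\geq 1$,
\begin{equation}
\label{eq:asym}
|y(s)|\leq C|s|^{j-1}\min\{1,|s|^\alpha\},\qquad
y(s)=\sum_{k<n}\frac{r_k\,s^{j-1-k\alpha}}{\Gamma(j-k\alpha)}+O(|s|^{j-1-n\alpha}).
\end{equation}
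\end{lemma}

\begin{proof}
Take a small $\varepsilon>0$. Let $\mathcal H$ consist of the rays
$\arg p=\pm(\pi/2+\varepsilon)$, $|p|\geq1$, joined by the arc of the unit circle
through $1$. Laplace inversion gives, for $s>0$,
$$
y(s)=\frac{s^{j-1}}{2\pi i}\int_{\mathcal H}e^pp^{-j}\,r(p^\alpha s^{-\alpha})\,dp .
$$
If $|\arg s|<\theta-2\varepsilon$, then
$p^\alpha s^{-\alpha}\in\Sigma_{\psi-\alpha\varepsilon}$, so this formula defines
the extension. On that sector we have $|r(\zeta)|\leq C/(1+|\zeta|)$ and
$|r(\zeta)-\sum_{k<n}r_k\zeta^k|\leq C|\zeta|^n$. These bounds and Hankel's
formula for $1/\Gamma$ give \eqref{eq:asym}.
\end{proof}

\begin{lemma}[See {\cite[Section 1.2]{Pod}}]
\label{lem:ML}
Let $\nu\geq\alpha$ and $E=E_{\alpha,\nu+1}$, where
$E_{\alpha,\eta}(\zeta)=\sum_{k\geq0}\zeta^k/\Gamma(\alpha k+\eta)$. For
$\alpha\pi/2\leq|\arg\zeta|\leq\pi$, $k\geq0$ and $\operatorname{Re}p>0$,
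\begin{equation}
\label{eq:MLbound}
|E(\zeta)|\leq\frac{C}{1+|\zeta|},\qquad
|(\zeta\partial_\zeta)^kE(\zeta)|\leq C_k(1+|\zeta|)^{k/\alpha},
\end{equation}
\begin{equation}
\label{eq:MLlap}
\int_0^\infty e^{-p\xi}\xi^\nu E(\zeta\xi^\alpha)\,d\xi
=\frac{p^{\alpha-\nu-1}}{p^\alpha-\zeta}.
\end{equation}
\end{lemma}

\begin{proof}
For real $\eta$ and these $\zeta$, Theorems 1.5 and 1.6 of \cite{Pod} give
$|E_{\alpha,\eta}(\zeta)|\leq C(1+|\zeta|)^{\max\{(1-\eta)/\alpha,-1\}}$.
Together with
$\alpha\zeta E_{\alpha,\eta}'=E_{\alpha,\eta-1}-(\eta-1)E_{\alpha,\eta}$, this
yields \eqref{eq:MLbound}. Formula \eqref{eq:MLlap} follows by termwise
integration for large $p>0$, and then by analytic continuation.
\end{proof}

\begin{definition}
Let $\delta$ be nonconstant and real analytic on an open interval containing $J$.
Let $m_0,\ldots,m_n$ be the multiplicities of the roots of $\delta(t)=\delta(a)$
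in $J$, where $m_0$ belongs to $t=a$. The \emph{ramification index} of $\delta$
is the least positive integer $m$ such that every $m\,m_0/m_i$ is an integer.
\end{definition}

Finally, for $\kappa<1$ we put
\begin{equation}
\label{eq:family}
\iota(z)=\frac{1-z}{1-\kappa z},\qquad
\delta_\kappa(t)=\frac{(1-\kappa)t(a-t)}{a-\kappa(a-t)},\qquad
\vartheta_\kappa=\begin{cases}\arccos\sqrt\kappa,&0\leq\kappa<1,\\ \pi,&\kappa<0.\end{cases}
\end{equation}
The map $\iota$ is an involution that reverses $[0,1]$ and fixes
$z_0=1/(1+\sqrt{1-\kappa})$. The function $\delta_\kappa$ is a delay, and for it
$P(az)=(1-\kappa)a\,z\,\iota(z)$. This expression is invariant under $\iota$,
increases on $[0,z_0]$ and decreases on $[z_0,1]$.


\section{Main Results}
\label{sec:3}

Let $A$ have angle $\psi$, and let $\theta$ be given by \eqref{eq:theta}. We
consider three alternative hypotheses on the delay.
\begin{itemize}
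\item[(D$_1$)] $\delta$ is nonconstant and piecewise affine, with finitely many
pieces, and $\theta>\pi/2$.
\item[(D$_2$)] $\delta$ is nonconstant and real analytic, with ramification index
$m$, and $\theta>m\pi$.
\item[(D$_3$)] $\delta=\delta_\kappa$ with $0<\kappa<1$, and
$\theta>\vartheta_\kappa$.
\end{itemize}

\begin{theorem}
\label{thm:positive}
Assume \eqref{eq:R} and one of (D$_1$)--(D$_3$). Then
$\{L\mu_1:\mu_1\in C(J,U)\}$ is dense in $H$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dual}, it suffices to show that \eqref{eq:orth} implies $y=0$.

\emph{Case} (D$_1$). Choose a value $v_0$ of $P$ that is not taken at an endpoint
or a breakpoint. For small $|v|$, the solutions of $P(s)=v_0+v$ are finitely many
points $k_iv+l_i$, with $k_i\neq0$ and $l_i>0$. Thus \eqref{eq:orth} gives
$y_+(v)+y_-(v)=0$ for small real $v$, where
$$
y_\pm(v)=\sum_{\pm k_i>0}|k_i|\,y(k_iv+l_i).
$$
Since $\theta>\pi/2$, Lemma~\ref{lem:sector} shows that $y_\pm$ is bounded and
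holomorphic on the half-plane $\pm\operatorname{Re}v>-\varepsilon$ for some
$\varepsilon>0$. So $y_+$ and $-y_-$ form one bounded entire function, which is
constant. In particular, $y_+(v)+y_-(-v)=0$ for all $v>0$.

Suppose the expansion in \eqref{eq:asym} has a first nonzero term $cs^\eta$.
Letting $v\to+\infty$ gives $c\sum_i|k_i|^{1+\eta}=0$, which is absurd. Hence all
its terms vanish, and so $r_k=0$ unless $k\alpha$ is an integer. Now
$\theta>\pi/2$ forces $\alpha<1$. Therefore there is an integer $n\geq2$ such that
$r_k=0$ unless $n$ divides $k$. This means that $r(e^{2\pi i/n}\zeta)=r(\zeta)$
near $0$.

The function $r$ is holomorphic on the union of a disc about $0$ and a sector
$\Sigma_{\psi'}$ with $\psi'>\pi/2$, and tends to zero at infinity there. The $n$
rotated copies of this star-shaped set cover the plane and have connected
intersections. Thus $r$ extends to an entire function that vanishes at infinity.
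Hence $r=0$ and $y=0$.

\emph{Case} (D$_2$). Let $0=s_0<\cdots<s_n$ be the roots of $P=P(0)$ in $J$, with
multiplicities $m_i$. For small $s>0$, let $\chi$ be the indicator of the open
interval between $P(0)$ and $P(s)$. The set $\{\chi\circ P=1\}$ consists of
$(0,s)$ and finitely many intervals, each joining some $s_i$, $i\geq1$, to a
nearby point $s'$ with $P(s')=P(s)$.

By the inverse function theorem, $s'$ is a holomorphic function of
$|P(s)-P(0)|^{1/m_i}$. The latter is $s^{m_0/m_i}$ times a holomorphic function
of $s$. So $s'$ is holomorphic in $z=s^{1/m}$ near $z=0$. By \eqref{eq:orth},
$Y(s)$ is a finite sum of terms $\pm(Y(s')-Y(s_i))$, and $Y$ is holomorphic near
each $s_i>0$. Hence $Z(z)=Y(z^m)$ extends holomorphically to a disc about $0$.

The function $Z$ is also holomorphic on $\Sigma_{\theta/m}$, and $\theta/m>\pi$.
Its two branches near the negative axis agree close to $0$, and therefore along
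the whole axis. So $Z$ is entire. By \eqref{eq:asym}, it is
$O(|z|^{m(j+\alpha)})$ at $0$ and $O(|z|^{m(j+\alpha/2)})$ at infinity. Thus $Z=0$.

\emph{Case} (D$_3$). Put $Z(z)=Y(az)$. Taking indicators of half-lines in
\eqref{eq:orth}, we get $Z\circ\iota=Z$ on $(0,1)$. With $c=1/\kappa$,
$$
(\iota(z)-c)(z-c)=c(c-1)=(c\sin\vartheta_\kappa)^2 .
$$
So $\iota$ exchanges the inside and the outside of the circle
$|z-c|=c\sin\vartheta_\kappa$, which passes through $z_0$. Since
$\theta>\vartheta_\kappa$, the function $Z$ is holomorphic near the closed disc
bounded by this circle. The identity $Z\circ\iota=Z$ persists near the circle,
and extends $Z$ from the disc to the Riemann sphere. Hence $Z$ is constant and
$y=0$.
\end{proof}

The next theorem shows that none of the three angles can be lowered.

\begin{theorem}
\label{thm:construction}
Let $\kappa<1$, $\ell>0$, an integer $m\geq1$ and $\psi\in(\pi/2,\pi]$ be such
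that $\theta=\psi/\alpha-\pi/2<m\vartheta_\kappa$. Let $0<\beta<\alpha$, and let
$0<x_1<x_2<\cdots$ satisfy $x_n=c_0n+O(1)$ with $c_0>0$. Put
$\Lambda=\{x_n^\beta e^{\pm i\psi}:n\geq1\}$, and let $H$ have an orthonormal
basis $(e_\lambda)_{\lambda\in\Lambda}$. Define
$$
Ae_\lambda=\lambda e_\lambda,\qquad
b=\sum_{\lambda\in\Lambda}|\lambda|^{-\frac{1+\beta}{2\beta}}e_\lambda,\qquad
U=\mathbb C,\qquad B_1v=vb .
$$
Then $A$ generates a compact, analytic, exponentially stable semigroup, $A$ has
angle $\psi$, and \eqref{eq:R} holds. Moreover, the vectors $\phi\in H$ for which
\begin{equation}
\label{eq:sym}
Y(\ell z^m)=Y(\ell\,\iota(z)^m),\qquad 0<z<1,
\end{equation}
form a space of infinite dimension.
\end{theorem}

\begin{proof}
The statements on $A$ are clear, since $A$ is diagonal. The coefficients of $b$
are $b_\lambda=x_n^{-(1+\beta)/2}$, so $b\in H$. If $y=0$ on $(0,a)$, then $y=0$
on $(0,\infty)$ by analyticity. Hence
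$r(\zeta)=\sum b_\lambda\overline{\phi_\lambda}/(\zeta-\lambda)$ vanishes, and
its residues give $\phi=0$. This proves \eqref{eq:R}.

For the last assertion, put
$$
\nu=j+2\alpha\leq3,\qquad E=E_{\alpha,\nu+1},\qquad
F_\lambda(z)=z^{m\nu}E(\lambda\ell^\alpha z^{m\alpha}),\qquad
D_\lambda=F_\lambda-F_\lambda\circ\iota .
$$
We look for relations $\sum d_\lambda D_\lambda=0$, and proceed in six steps.

\emph{Step 1. A curvilinear triangle.} Let $\vartheta=\theta/m$, so that
$0<\vartheta<\vartheta_\kappa\leq\pi$. Put
$\varpi(z)=1-2\operatorname{Re}z+\kappa|z|^2$. For $|\varphi|\leq\vartheta$, the
first zero of $\varpi$ on the ray $\arg z=\varphi$ has modulus
$$
R(\varphi)=\frac{1}{\cos\varphi+\sqrt{\cos^2\varphi-\kappa}} .
$$
Let $G=\{\rho e^{i\varphi}:|\varphi|<\vartheta,\ 0<\rho<R(\varphi)\}$. Its
boundary, oriented positively, consists of two radial sides and an arc $\gamma$
with endpoints $w_\pm=R(\vartheta)e^{\pm i\vartheta}$. On $\gamma$ we have
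$\varpi(w)=0$, that is, $\iota(w)=\overline w$.

The pole $1/\kappa$ of $\iota$ is not in $\overline G$: it is negative if
$\kappa<0$, and $\varpi(1/\kappa)<0$ if $\kappa>0$. Since $\varpi\geq0$ on
$\overline G$, the identity
$$
\overline{\iota(z)}=\frac{(1-\kappa)z+\varpi(z)}{|1-\kappa z|^2}
$$
shows that
\begin{equation}
\label{eq:image}
\iota(\overline G)\ \text{ is a compact subset of }\ \overline{\Sigma_\vartheta}\setminus\{0\}.
\end{equation}
Also $G\cap\mathbb R=(0,z_0)$, and $\iota$ maps this interval onto $(z_0,1)$,
which is disjoint from $\overline G$.

The relation $m\alpha\vartheta=\psi-\alpha\pi/2<\pi$ has two consequences. First,
$z\mapsto z^{m\alpha}$ is injective on a sector slightly wider than
$\Sigma_\vartheta$. Second, for $z\in\overline{\Sigma_\vartheta}$, all positive
multiples of $e^{\pm i\psi}z^{m\alpha}$ lie in the region where
Lemma~\ref{lem:ML} applies.

\emph{Step 2. A Banach space.} Let $N=3m+2$. Let $\widetilde X$ consist of the
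functions $D=\Pi+z^{m\nu}W$ with the following properties: $\Pi$ is a polynomial
of degree less than $m\nu$; $W$ is holomorphic in $G$; the derivatives
$W,\ldots,W^{(N)}$ extend continuously to $\overline G\setminus\{0\}$; and
$$
\Vert D\Vert=\sup_G|\Pi|+\max_{k\leq N}\sup_G|z^kW^{(k)}(z)|<\infty .
$$
The decomposition is unique, and $\widetilde X$ is a Banach space. If $v$ is
holomorphic near $\overline G$, then Taylor's formula at $0$ gives
$v\in\widetilde X$ and
\begin{equation}
\label{eq:taylor}
\Vert v\Vert\leq C\max_{k\leq N}\sup_G|v^{(k)}| .
\end{equation}
We use the closed subspaces
\begin{align*}
X&=\{D\in\widetilde X: D(\overline w)=-D(w)\text{ for }w\in\gamma\},\\
X_0&=\{D\in X:\Pi=0\text{ and }D^{(k)}(w_\pm)=0\text{ for }0\leq k\leq4\}.
\end{align*}
The space $X_0$ has finite codimension in $X$.

Each $D_\lambda$ belongs to $X$, and the power series of $E$ shows that
$\lambda\mapsto D_\lambda$ is an entire $X$-valued function. For $x>0$ let
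$V_\pm(x)=D_\lambda$ with $\lambda=x^\beta e^{\pm i\psi}$. On
$E(\lambda\ell^\alpha z^{m\alpha})$, both $x\partial_x$ and $z\partial_z$ act as
constant multiples of $\zeta\partial_\zeta$. We apply \eqref{eq:MLbound} directly
to $F_\lambda$, and together with \eqref{eq:image} and \eqref{eq:taylor} to
$F_\lambda\circ\iota$. This gives
\begin{equation}
\label{eq:V}
\Vert V_\pm^{(k)}(x)\Vert\leq C_k\,x^{-k+(k+N)\beta/\alpha},\qquad x\geq1,\quad k\geq0 .
\end{equation}

\emph{Step 3. Cauchy's formula.} Consider the kernel
$$
\mathcal C(z,w)=\frac{m\alpha}{2\pi i}\,
\frac{z^{m\nu}w^{m\alpha-m\nu-1}}{w^{m\alpha}-z^{m\alpha}} .
$$
By Step 1, for $z,w\in\overline{\Sigma_\vartheta}\setminus\{0\}$ its only
singularity is a simple pole at $w=z$, with residue $1/(2\pi i)$.

Let $D\in X_0$. Then $\mathcal C(z,w)D(w)=O(|w|^{m\alpha-1})$ as $w\to0$, so
Cauchy's theorem applies on $G$. For $z>0$, let $\Psi(z)$ be the integral of
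$\mathcal C(z,w)D(w)\,dw$ over the two radial sides. For $0<z<z_0$ we get
$$
D(z)=\Psi(z)+\int_\gamma\mathcal C(z,w)D(w)\,dw,\qquad
0=\Psi(\iota z)+\int_\gamma\mathcal C(\iota z,w)D(w)\,dw .
$$
The substitution $w\mapsto\iota w$ reverses $\gamma$ and changes the sign of $D$.
We use it in the last integral and subtract, obtaining
\begin{equation}
\label{eq:cauchy}
D(z)=\Psi(z)-\Psi(\iota z)+(\mathcal K_1D)(z),\qquad
(\mathcal K_1D)(z)=\int_\gamma \mathcal C_1(z,w)D(w)\,dw,
\end{equation}
where $\mathcal C_1(z,w)=\mathcal C(z,w)-\mathcal C(\iota z,\iota w)\iota'(w)$.

The poles of these two terms cancel. So, by \eqref{eq:image}, $\mathcal C_1$ is
holomorphic near $(\overline G\setminus\{0\})\times\gamma$. Near $z=0$, its first
term is $z^{m\nu}$ times a holomorphic function of $(z^{m\alpha},w)$, and its
second term is holomorphic in $(z,w)$. Hence $w\mapsto\mathcal C_1(\cdot,w)$ is
continuous from $\gamma$ to $\widetilde X$.

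Integration of bounded scalar functions against a fixed Bochner integrable
function is a compact operator, as approximation by simple functions shows. Thus
$\mathcal K_1:X_0\to\widetilde X$ is compact. Finally,
$\mathcal C_1(\iota z,\iota w)\iota'(w)=-\mathcal C_1(z,w)$ for $z,w\in\gamma$.
The same substitution then shows that $\mathcal K_1D\in X$.

\emph{Step 4. $\Psi$ is a superposition of the $F_\lambda$.} Parametrize the
lower side by $w=\rho^{1/m}e^{-i\vartheta}$, $0<\rho<\rho_0=R(\vartheta)^m$, and
write $D_*(\rho)=D(w)$. Then $|D_*^{(k)}(\rho)|\leq C\Vert D\Vert\rho^{\nu-k}$ for
$k\leq5$, and $D_*^{(k)}(\rho_0)=0$ for $k\leq4$. It follows that
\begin{equation}
\label{eq:fourier}
\widehat D_*(\xi)=\int_0^{\rho_0}e^{-i\xi\rho}D_*(\rho)\,d\rho
\quad\text{satisfies}\quad
|\widehat D_*(\xi)|\leq C\Vert D\Vert(1+\xi)^{-\nu-1},\qquad\xi>0 .
\end{equation}
Indeed, for large $\xi$ we estimate directly on $(0,1/\xi)$, and integrate by
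parts five times on $(1/\xi,\rho_0)$, using $\nu\leq3$.

On this side $w^{m\alpha}=e^{-i\psi}(i\rho)^\alpha$. Fix $z>0$ and put
$\zeta=e^{i\psi}z^{m\alpha}$. Then
$$
\mathcal C(z,w)\,dw=c_1z^{m\nu}\,\frac{(i\rho)^{\alpha-\nu-1}}{(i\rho)^\alpha-\zeta}\,d\rho
$$
with a constant $c_1$. Take $p=\varepsilon+i\rho$ in \eqref{eq:MLlap}, multiply by
$D_*(\rho)$, integrate in $\rho$ and use Fubini's theorem. Then let
$\varepsilon\to0^+$. Dominated convergence applies on the left by
\eqref{eq:MLbound} and \eqref{eq:fourier}. It applies on the right because
$|p^{\alpha-\nu-1}D_*(\rho)|\leq C\rho^{\alpha-1}$ and $|p^\alpha-\zeta|$ is
bounded below. So the lower side contributes
$$
c_1\int_0^\infty\widehat D_*(\xi)\,\xi^\nu z^{m\nu}E(e^{i\psi}\xi^\alpha z^{m\alpha})\,d\xi
$$
to $\Psi(z)$. The upper side is treated in the same way, with
$p=\varepsilon-i\rho$ and $e^{-i\psi}$. Substituting
$\xi^\alpha=\ell^\alpha x^\beta$, we arrive at
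\begin{equation}
\label{eq:superpos}
\Psi(z)-\Psi(\iota z)=\sum_\pm\int_0^\infty c_\pm(x)\,V_\pm(x)(z)\,dx,\qquad
|c_\pm(x)|\leq C\Vert D\Vert\frac{\min\{1,x^\beta\}}{x},
\end{equation}
for $0<z<z_0$. The functions $c_\pm$ depend linearly on $D$.

\emph{Step 5. From integrals to series.} Fix an integer $n_0\geq2$ so large that
the consecutive gaps of $x_{n_0},x_{2n_0},\ldots$ lie between two positive
constants. Call these points \emph{nodes}. Since $\beta<\alpha$, there is an
integer $k_0$ with $-k_0+(k_0+N)\beta/\alpha\leq-1$.

For $x>0$, let $l_n(x)$ be the weights of Lagrange interpolation at the first
$k_0$ nodes $x_n\geq x$, evaluated at $x$. Put $l_n(x)=0$ for all other $n$.
These weights are uniformly bounded and vanish unless $0\leq x_n-x\leq C$. They
reproduce polynomials of degree less than $k_0$. By Taylor's formula and
\eqref{eq:V}, the errors
$$
\mathcal E_\pm(x)=V_\pm(x)-\sum_nl_n(x)V_\pm(x_n)
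$$
are $O(1/x)$ in $X$ for $x\geq1$. They are bounded for $x\leq1$. Thus
$x^{-1}\min\{1,x^\beta\}\mathcal E_\pm(x)$ is Bochner integrable, and
$$
\mathcal K_2D=\sum_\pm\int_0^\infty c_\pm(x)\,\mathcal E_\pm(x)\,dx
$$
defines a compact operator from $X_0$ to $X$. By \eqref{eq:cauchy} and
\eqref{eq:superpos},
\begin{equation}
\label{eq:series}
(D-\mathcal K_1D-\mathcal K_2D)(z)=\sum_\pm\sum_{n_0\mid n}c_{\pm,n}V_\pm(x_n)(z),
\qquad0<z<z_0,
\end{equation}
where $c_{\pm,n}=\int c_\pm l_n\,dx$. The interchange of sum and integral is
justified, and the series converges absolutely, because
$\int|c_\pm l_n|\,dx=O(1/n)$ and $|V_\pm(x_n)(z)|\leq C_zn^{-\beta}$ by
\eqref{eq:MLbound}.

\emph{Step 6. Conclusion.} The inclusion of $X_0$ in $X$ is a Fredholm operator,
and hence so is $I-\mathcal K_1-\mathcal K_2:X_0\to X$. Its range has finite
codimension. Consider the finitely supported sequences $(d_n)$, indexed by the
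$n$ not divisible by $n_0$, for which $\sum d_nV_+(x_n)$ lies in this range. They
form a space of infinite dimension. By \eqref{eq:series}, each of them extends to
a family $(d_\lambda)_{\lambda\in\Lambda}$ such that
\begin{equation}
\label{eq:null}
d_\lambda=O(|\lambda|^{-1/\beta}),\qquad
\sum_{\lambda\in\Lambda}d_\lambda D_\lambda(z)=0\quad\text{for }0<z<z_0 .
\end{equation}
(If $\psi=\pi$, then $V_+=V_-$ and we add the two coefficients of each node.) So
the solutions of \eqref{eq:null} form a space of infinite dimension. The same is
true after imposing the single condition $\sum d_\lambda/\lambda=0$.

For such a family, define $\phi$ by
$b_\lambda\overline{\phi_\lambda}=d_\lambda/\lambda$. Then
$|\phi_\lambda|\leq Cb_\lambda$, so $\phi\in H$, and the map $d\mapsto\phi$ is
antilinear and injective. Since
$K_0(s)e_\lambda=s^{\alpha-1}E_{\alpha,\alpha}(\lambda s^\alpha)e_\lambda$, we have
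$$
Y(s)=\sum_\lambda\frac{d_\lambda}{\lambda}\,s^{j+\alpha}E_{\alpha,j+\alpha+1}(\lambda s^\alpha)
=\frac{s^{j+\alpha}}{\Gamma(j+\alpha+1)}\sum_\lambda\frac{d_\lambda}{\lambda}
+\sum_\lambda d_\lambda s^\nu E(\lambda s^\alpha).
$$
Thus $Y(\ell z^m)=\ell^\nu\sum d_\lambda F_\lambda(z)$. Now \eqref{eq:null} gives
\eqref{eq:sym} on $(0,z_0)$, and hence on $(0,1)$ because $\iota$ is an involution.
\end{proof}

The systems just constructed are complexifications of real systems, with the
conjugation $e_\lambda\mapsto e_{\overline\lambda}$. We now combine the two
theorems.

\begin{theorem}
\label{thm:critical}
For every $a>0$ the following hold.
\begin{itemize}
\item[(a)] Every nonconstant piecewise affine delay is harmless at all orders
$\alpha\leq1/2$. The delay $\min\{t,a-t\}$ has critical order $1/2$.
\item[(b)] Every nonconstant real analytic delay with ramification index $m$ is
harmless at all orders $\alpha\leq1/(2m+1)$. For each $m\geq1$, some such delay
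has critical order $1/(2m+1)$.
\item[(c)] For each $\kappa<1$, the delay $\delta_\kappa$ has critical order
$\pi/(\pi+2\vartheta_\kappa)$.
\end{itemize}
At every order above one of these critical orders, there is a pair $(A,B_1)$
satisfying \eqref{eq:R}, with $A$ normal and $B_1$ of rank one, that has the
following property. For any operator $B_2$ of finite rank, on any control space,
the terminal states of \eqref{eq:lin} lie in a closed affine subspace of infinite
codimension. In (b), $A$ can be taken self-adjoint if $\alpha>2/(2m+1)$.
\end{theorem}

\begin{proof}
Let $\Theta$ be $\pi/2$, $m\pi$ or $\vartheta_\kappa$ in the three cases. The
asserted critical order is then $\alpha^*=\pi/(\pi+2\Theta)$.

\emph{Step 1. Orders up to $\alpha^*$.} If $\alpha\leq\alpha^*$, then
$\theta>\Theta$ for every $\psi>\pi/2$, and Theorem~\ref{thm:positive} applies.
In (c), the case $\kappa=0$ reduces to (a) by Remark~\ref{rem:level}. The case
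$\kappa<0$ reduces to (b) with $m=1$.

\emph{Step 2. Symmetric delays.} Put $\tau(s)=a\,\iota((s/a)^{1/m})^m$. This is a
decreasing involution of $[0,a]$, analytic on $(0,a]$, with a zero of order $m$
at $a$. We need delays with $P\circ\tau=P$. For $m=1$, the delay $\delta_\kappa$
has this property, and so does $\min\{t,a-t\}$ when $\kappa=0$.

For (b), take $\kappa=-1$ and let $s_*=az_0^m$ be the fixed point of $\tau$. Near
$s_*$, the set $\{\tau(s)=\overline s\}$ is an analytic arc that is symmetric
about the real axis and orthogonal to it. Choose a Jordan domain, symmetric about
the real axis, that meets this axis in $(-1,s_*)$ and is bounded near $s_*$ by
the arc. Let $\Phi$ map it conformally onto the unit disc, with $\Phi(0)=0$ and
$\Phi'(0)>0$. Then $\Phi$ is real and increases from $0$ to $1$ on $[0,s_*]$.

By Schwarz reflection, $\Phi$ extends holomorphically near $s_*$. On the arc we
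have $\Phi\circ\tau=\overline\Phi=1/\Phi$. So $\Phi/(1+\Phi)^2$ is invariant under
$\tau$ near $s_*$. Define
$$
P=\frac{\varepsilon\Phi}{(1+\Phi)^2}\ \text{ on }[0,s_*],\qquad
P=P\circ\tau\ \text{ on }[s_*,a].
$$
Then $P$ is real analytic near $[0,a]$ and positive on $(0,a)$. It has a simple
zero at $0$ and a zero of order $m$ at $a$. For small $\varepsilon>0$, the
function $\delta(t)=P(a-t)$ is therefore a delay with ramification index $m$. It
does not depend on $\alpha$.

\emph{Step 3. Orders above $\alpha^*$.} For each delay of Step 2 we have
$\Theta=m\vartheta_\kappa$. If $\alpha>\alpha^*$, choose $\psi>\pi/2$ with
$\theta<\Theta$. In (b) the choice $\psi=\pi$ is allowed when $\alpha>2/(2m+1)$.
Apply Theorem~\ref{thm:construction} with $\ell=a$, $\beta=\alpha/2$ and $x_n=n$.

If $\phi$ satisfies \eqref{eq:sym}, then $Y\circ\tau=Y$. The substitution
$s\mapsto\tau(s)$ turns
$$
\langle L\mu_1,\phi\rangle=\int_0^aY'(s)\mu_1(P(s))\,ds
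$$
into its negative, so it is zero for every admissible $\mu_1$. Orthogonality to
the range of $S_\alpha(a)B_2$ imposes only finitely many further conditions on
$\phi$.
\end{proof}

\begin{remark}
Given any $\alpha\in(0,1]$, take $m$ with $\alpha>2/(2m+1)$. Then a real analytic
delay destroys the approximate controllability of a system with one control and
generator $-(-\partial_x^2)^{\alpha/4}$ on $(0,\pi)$, with Dirichlet conditions.
\end{remark}

We return to \eqref{eq:inc}--\eqref{eq:nonloc}, so now $j=1$. Fix $q\in(0,1)$. Let
$H_q=D((-A)^q)$ with norm $\Vert(-A)^q\cdot\Vert$, let $\Omega=C(J,H_q)$, and let
$\Delta=\{(t,s):0\leq s\leq t\leq a\}$. We assume the following.
\begin{itemize}
\item[(H$_1$)] For some $p\in(0,1)$, the map $(-A)^pg:J\times H_q\to H_q$ is
bounded, continuous and $L_1$-Lipschitz in its second variable, where
$$
L_1\Big[(M+1)\Vert(-A)^{-p}\Vert+\int_0^a\Vert(-A)^{1-p}K_0(s)\Vert\,ds\Big]<1 .
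$$
\item[(H$_2$)] $f(t,s,w)=w+f_0(t,s,w)$, where $f_0$ is upper semicontinuous on
$\Delta\times H$. Its values are nonempty compact convex subsets of a fixed
closed ball of $H$.
\item[(H$_3$)] $h:\Omega\to H_q$ is continuous, has bounded range, and maps
bounded sets to relatively compact sets.
\end{itemize}
Hypotheses (H$_1$) and (H$_3$) follow \cite{DT}, whereas (H$_2$) differs in that
it retains the delayed input. For continuous $\mu_1$ and $\mu_2=0$, a \emph{mild
solution} is a function $u\in\Omega$ such that
\begin{multline}
\label{eq:mild}
u(t)=S_\alpha(t)[u_0-h(u)-g(0,u(0))]+g(t,u(\sigma(t)))
+\int_0^tAK_0(t-s)g(s,u(\sigma(s)))\,ds\\
+\int_0^tK_0(t-s)\int_0^s[B_1\mu_1(\delta(\xi))+v(s,\xi)]\,d\xi\,ds
\end{multline}
for some measurable $v$ with $v(s,\xi)\in f_0(s,\xi,B_1\mu_1(\delta(\xi)))$ almost
everywhere. We denote the set of these selections by $\mathcal S(\mu_1)$.

\begin{theorem}
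\label{thm:inclusion}
Let $u_0\in H_q$. Assume \eqref{eq:R}, (H$_1$)--(H$_3$) and one of
(D$_1$)--(D$_3$). For every $u_a\in H$ and $\varepsilon>0$, there are a continuous
control $\mu_1$ and a mild solution of \eqref{eq:inc}--\eqref{eq:nonloc} with
$\mu_2=0$ such that $\Vert u(a)-u_a\Vert<\varepsilon$.
\end{theorem}

\begin{proof}
We use a standard compactness argument for bounded perturbations; compare
\cite{Sei}. Let $\mathcal V$ be the set of $v\in L^2(\Delta,H)$ with values in the
ball of (H$_2$). In the weak topology it is compact, convex and metrizable. The
kernel $(-A)^qK_0$ is integrable in operator norm and its values are compact
operators. So convolution with it is compact from $L^\infty(J,H)$ to $C(J,H)$.
Hence the term of \eqref{eq:mild} containing $v$ is continuous from $\mathcal V$
to $\Omega$.

Let $\mathcal N(u,v)$ be the right side of \eqref{eq:mild} at $t=a$, without the
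term containing $B_1\mu_1$. This map is continuous on $\Omega\times\mathcal V$ and
bounded in $H_q$. Its values therefore lie in a compact set $\mathcal Z\subset H$.
Theorem~\ref{thm:positive} and a finite partition of unity give a compact convex
set $\mathcal U\subset C(J,U)$ and a continuous map
$\Upsilon:\mathcal Z\to\mathcal U$ with
$$
\Vert z+L\Upsilon(z)-u_a\Vert<\varepsilon,\qquad z\in\mathcal Z .
$$

Let $v\in\mathcal V$, $\mu_1\in\mathcal U$ and $\eta\in H_q$, with $\eta$ in a
closed ball containing the range of $h$. By (H$_1$) and the contraction
principle, \eqref{eq:mild} with $\eta$ in place of $h(u)$ has a unique solution
$u=u(\eta,v,\mu_1)$. It depends continuously on $(\eta,v,\mu_1)$ and stays in a
bounded set $\mathcal B$. Let $\mathcal W$ be the closed convex hull of
$h(\mathcal B)$, which is compact. Consider the multi-valued map
$$
(\eta,v,\mu_1)\longmapsto\{h(u)\}\times\mathcal S(\mu_1)\times\{\Upsilon(\mathcal N(u,v))\}
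$$
of $\mathcal W\times\mathcal V\times\mathcal U$ into itself. Its values are
convex, and they are nonempty by the measurable selection theorem.

Its graph is closed. Indeed, let $\mu_1^n\to\mu_1$, and let
$v_n\in\mathcal S(\mu_1^n)$ tend weakly to $v$. By Mazur's lemma, convex
combinations of the tails of $(v_n)$ tend to $v$ almost everywhere. Upper
semicontinuity and convexity then give $v\in\mathcal S(\mu_1)$.

The Kakutani--Fan--Glicksberg theorem provides a fixed point. The corresponding
$u$ is a mild solution, and $u(a)=z+L\Upsilon(z)$ with $z=\mathcal N(u,v)$.
\end{proof}

The counterexamples of Theorem~\ref{thm:critical} satisfy (H$_1$)--(H$_3$) with
$g=h=0$ and $f_0=\{0\}$. So the same orders are critical for the inclusion.


\section{Examples}
\label{sec:4}

\emph{The sine delay.} Let $0<a\leq2\pi$ and $\delta(t)=\max\{\sin t,0\}$. If
$a<\pi$, each value in $(0,\sin a)$ is taken only once. Then \eqref{eq:orth}
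makes $y$ vanish on an interval, so $\delta$ is harmless at every order.

Suppose now that $\pi\leq a\leq2\pi$. Then $\delta$ is a strictly increasing
function of the piecewise affine delay $\max\{\min\{t,\pi-t\},0\}$, so it is
harmless for $\alpha\leq1/2$. For $\pi/2<\psi<\pi$, consider on $L^2(0,\pi)^2$
the system
\begin{equation}
\label{eq:ex1}
D_t^\alpha u=
\begin{pmatrix}\cos\psi&-\sin\psi\\ \sin\psi&\cos\psi\end{pmatrix}
(-\partial_x^2)^{1/4}u
+\begin{pmatrix}\sum_{n\geq1}n^{-3/4}\sin nx\\0\end{pmatrix}
\int_0^t\mu_1(\delta(s))\,ds,
\end{equation}
with Dirichlet conditions. Up to a constant factor in $b$, this is the pair of
Theorem~\ref{thm:construction} with $x_n=n$ and $\beta=1/2$. The verification of
\eqref{eq:R} given there is valid at every order. By Theorem~\ref{thm:positive},
\eqref{eq:ex1} is approximately controllable for $\alpha<\psi/\pi$.

For $\alpha>\psi/\pi$, apply Theorem~\ref{thm:construction} with $\kappa=0$, $m=1$
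and $\ell=2a-\pi$. It gives an infinite-dimensional space of vectors $\phi$ for
which $y(a-t)$ is odd about $t=\pi/2$ on $(0,\pi)$. For these,
$\langle L\mu_1,\phi\rangle=\mu_1(0)Y(a-\pi)$, which vanishes after one more
linear condition on $\phi$. So \eqref{eq:ex1} is not approximately controllable.
Since $\psi$ can be arbitrarily close to $\pi/2$, the sine delay has critical
order $1/2$ for every $a\in[\pi,2\pi]$.

\medskip

\emph{A diffusion equation with absorption.} On the half-line $x>0$, consider
\begin{equation}
\label{eq:ex2}
D_t^\alpha u=\frac{\partial^2u}{\partial x^2}-xu
+b(x)\int_0^t\mu_1\Big(\frac{2s(a-s)}{2a-s}\Big)ds,\qquad u(0,t)=0 .
\end{equation}
The delay is $\delta_{-1}$. The generator is self-adjoint in $L^2(0,\infty)$, with
an orthonormal basis of eigenfunctions $e_n$. Its eigenvalues are the zeros
$a_n<0$ of the Airy function. They are simple and satisfy
$|a_n|^{3/2}=\frac{3\pi}{2}n+O(1)$ \cite[Section 9.9]{NIST}, so we can take
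$\psi=\pi$ and $\beta=2/3$. Let $b=\sum|a_n|^{-5/4}e_n$.

Condition \eqref{eq:R} holds at every order. By Theorem~\ref{thm:positive} with
$m=1$, equation \eqref{eq:ex2} is approximately controllable for $0<\alpha<2/3$.
By Theorem~\ref{thm:construction} and Step 3 of the proof of
Theorem~\ref{thm:critical}, it is not approximately controllable for
$2/3<\alpha\leq1$, even with finitely many additional controls in the initial
condition.


\section{Conclusion}
\label{sec:5}

For three classes of non-monotone control delays, we have determined the orders
at which the undelayed resolvent condition suffices for approximate
controllability. Up to the critical order, the control in the nonlocal condition
can be dispensed with. Above it, there are linear systems for which no finite
number of such controls is enough.

Several questions remain. We have not treated a fixed generator whose angle
$\theta$ equals the critical one; equation \eqref{eq:ex2} at $\alpha=2/3$ is an
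instance. For a given real analytic delay, the bound $1/(2m+1)$ need not be the
critical order, as the delays $\delta_\kappa$ with $\kappa\geq0$ show, and we do
not know whether every such delay has a critical order. It would also be of
interest to estimate the cost of approximate control as $\alpha$ approaches the
critical value from below.

\end{document}
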